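# Gaussian DAGs with Hidden Variables Give Finitely Many Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian DAG on a fixed set of observed variables may contain any number of hidden variables, arranged in any way. We prove that these graphs nevertheless define only finitely many sets of distributions, inequality constraints included. Every DAG is covariance equivalent to one whose size is bounded in terms of the number $n$ of observed variables, and its model is determined by the bounded systems of disjoint paths that it contains. It follows that, for each fixed $n$, exact covariance equivalence can be decided in polynomial time. The size bound must be at least exponential in $n$. Finiteness persists when errors are correlated within blocks, but fails for arbitrary patterns of correlation. Three observed variables then give infinitely many models, and a fixed number can encode every rationally defined semialgebraic subset of an orthant of given dimension.

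## 1 INTRODUCTION

Hidden variables are introduced into a DAG in order to explain the covariances of the observed variables. Once they are admitted, the candidate explanations no longer form a finite list. A hidden variable may have observed or hidden parents and children, and there is always room for one more.

Wegelin and Richardson [19] consider a study with thirteen measures of prenatal alcohol exposure and eleven IQ subtests. They show that several models for such data, some with one hidden variable and some with two, give the same covariance matrices. The second hidden variable is then one for which no data could provide evidence. One might go on to propose a hundred hidden variables, or a million. Do these proposals keep producing new models for the same twenty-four measurements? How can we tell when two of them are the same?

If the hidden variables may have arbitrary state spaces, the first question is settled by projection. Every DAG reduces to one of finitely many graphs on the observed variables, both for conditional independence (Pearl and Verma [14], Richardson and Spirtes [15]) and for the whole nonparametric margin (Evans [6]). These reductions do not preserve a linear Gaussian model. For instance, one hidden parent of four variables imposes tetrad constraints, whereas two do not.

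In this paper we show that the supply of Gaussian models is finite too. Beyond a number that depends only on $n$, further hidden variables give no new model. We make no assumption of identifiability, genericity, bounded depth or bounded degree. As a consequence, covariance equivalence is determined by finitely many disjoint-path conditions, and is decidable in polynomial time for fixed $n$. Finally we contrast DAGs with path diagrams whose errors have an arbitrary pattern of correlation.

Earlier work concerns equality constraints, special graphs, or other error distributions. Sullivant et al. [17] characterize the rank constraints implied by a graph. Van Ommen [18] gives a randomized polynomial-time test of whether two bow-free path diagrams, without explicit hidden vertices, imply the same equality constraints. Ng et al. [13] learn hidden structure up to such constraints. Dai et al. [3] characterize equivalence for non-Gaussian errors. Geiger and Meek [9] compare two given models by quantifier elimination. Their method captures inequalities, but it eliminates all the hidden parameters and gives no bound on the graphs that need be considered.

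The closest results to our main lemma come from network coding. Langberg et al. [11] bound the number of coding nodes needed for multicast in an acyclic network. Iwama et al. [10] treat a fixed number of terminal pairs over a fixed finite field. Here we must reproduce an arbitrary real matrix of total effects exactly.

## 2 MODELS

We first fix the terms in which the result is stated.

### 2.1 LATENT MODELS

Let $G$ be a DAG with vertex set $V$. The vertices in $O=\{1,\dots,n\}\subseteq V$ are **observed** and the others are **hidden**. The variables satisfy

$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\epsilon_v ,$$

where the coefficients are arbitrary real numbers and the errors are independent centered Gaussians with variances $\omega_v\ge 0$. As in [19], singular error covariances are allowed. Section 2.6 comments on the other convention.

The **model** $\mathcal N(G)$ is the set of covariance matrices of $X_O$ obtained in this way. Two graphs are **covariance equivalent** if their models are equal.

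The **total effect** $\tau(u,v)$ is the sum, over directed paths from $u$ to $v$, of the product of the coefficients on the path, with $\tau(v,v)=1$. Writing $\mathbf t_u=(\tau(u,v))_{v\in O}$, we have

$$\Sigma=\sum_{u\in V}\omega_u\,\mathbf t_u\mathbf t_u^T. \tag{1}$$

### 2.2 MAPS BETWEEN MODEL SPACES

Let $F$ be a DAG with the same observed vertices. We say that $F$ is **embedded** in $G$ if, after renaming hidden vertices, the following hold:

- every vertex of $F$ is a vertex of $G$;
- each edge $u\to v$ of $F$ is assigned a directed path from $u$ to $v$ in $G$;
- the interiors of these paths are disjoint from one another and from the vertices of $F$.

In this case $\mathcal N(F)\subseteq\mathcal N(G)$. Indeed, put the coefficient of each edge of $F$ on the first edge of its path, put $1$ on the rest of the path, keep the error variances of $F$, and set all other parameters to zero.

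The main result says that embedded graphs of bounded size account for the whole model.

**Theorem 1** *For each $n$ there are explicit integers $K(n)$ and $H(n)$ such that the following hold for every DAG $G$ with $n$ observed vertices.*

1. *$\mathcal N(G)$ is the union of the models $\mathcal N(F)$, where $F$ ranges over the DAGs embedded in $G$ that have at most $K(n)$ vertices.*
2. *$G$ is covariance equivalent to a single embedded DAG with at most $H(n)$ vertices.*

*In particular, DAGs with arbitrarily many hidden variables define only finitely many models on $n$ observed variables.*

The proof gives $K(n)=2^{O(n^9\log n)}$, and $H(n)$ doubly exponential in a polynomial of $K(n)$.

### 2.3 PROOF OF THE MAIN RESULT

List the vertices of a DAG in a topological order $v_1,\dots,v_N$. The $j$th **cut** is the set of edges from $\{v_1,\dots,v_j\}$ to $\{v_{j+1},\dots,v_N\}$. The DAG has **width** at most $k$ if, for some such order, every cut has at most $k$ edges. Define

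$$L(k)=(16k^4+3)^{k^2(k+1)}. \tag{2}$$

The proof uses Lemma 7, proved in Section 4. That lemma replaces a DAG of width at most $k$ by an embedded DAG with at most $3|Z|L(k+1)$ vertices, without losing any matrix of total effects among a prescribed vertex set $Z$.

*Part 1.* Let $\Sigma\in\mathcal N(G)$ and put $m=n(n+1)/2$. We first reduce the number of error terms. Equation (1) places $\Sigma$ in a convex cone in a space of dimension $m$. By Carathéodory's theorem we may change the variances, without changing $\Sigma$, so that they vanish outside a set $I$ of at most $m$ vertices. With these variances fixed, $\Sigma$ depends on the coefficients only through

$$\mathbf T=(\tau(u,v))_{v\in O,\;u\in I}.$$

Next we reduce the width. Among all choices of coefficients giving this same $\mathbf T$, take one with the fewest nonzero values. Let $G'$ be the subgraph formed by all vertices and the edges with nonzero coefficients. Let $C$ be a cut of $G'$. A directed path contains at most one edge of $C$, so

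$$\mathbf T=\mathbf T_0+\sum_{e\in C}\lambda_e\mathbf T_e ,$$

where $\mathbf T_0$ and the $\mathbf T_e$ do not involve the coefficients in $C$.

If $|C|>nm$, there is a nontrivial relation $\sum_e c_e\mathbf T_e=0$. Subtracting a suitable multiple of $(c_e)$ from $(\lambda_e)$ then makes another coefficient zero and preserves $\mathbf T$. This contradicts minimality. Hence $G'$ has width at most $nm$.

Apply Lemma 7 to $G'$ with $Z=I\cup O$. We obtain an embedded DAG $F$ that realizes $\mathbf T$ and has at most

$$K(n)=3(n+m)L(nm+1)$$

vertices. Giving the vertices in $I$ their chosen variances shows that $\Sigma\in\mathcal N(F)$. The opposite inclusion was noted in Section 2.2.

*Part 2.* Write $K=K(n)$. Up to the names of hidden vertices there are at most $2^{K^2}$ DAGs with at most $K$ vertices. For each one that can be embedded in $G$, choose one embedding. Let $G''$ be the union of the chosen vertices and paths, and let $Z$ be the union of the vertex sets of these small DAGs. Then $|Z|\le K2^{K^2}$.

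By Part 1, every $\Sigma\in\mathcal N(G)$ is realized in $G''$ with error variances that vanish outside $Z$. The edges of $G''$ are covered by at most $K^22^{K^2}$ directed paths, and each path meets each cut at most once. This number therefore bounds the width of $G''$.

Lemma 7 now gives an embedded DAG $F^*$ with at most

$$H(n)=3K2^{K^2}L\big(K^22^{K^2}+1\big)$$

vertices that realizes every matrix of total effects on $Z$ realized by $G''$. By (1), $\mathcal N(G)\subseteq\mathcal N(F^*)$. Since $F^*$ is embedded in $G$, equality holds. □

### 2.4 DECIDING EQUIVALENCE

Call the list of DAGs with at most $K(n)$ vertices that can be embedded in $G$ the **profile** of $G$. It records which bounded systems of disjoint paths are present. By Theorem 1, the profile determines the model.

**Theorem 2** *Fix $n$.*

1. *There is a computable finite set of polynomials in $\Sigma$ such that the model of every DAG with $n$ observed vertices is a Boolean combination of sign conditions on these polynomials.*
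2. *Given such DAGs $G$ and $G'$, one can do each of the following in time polynomial in their sizes: describe $\mathcal N(G)$ by sign conditions; decide whether $\mathcal N(G)\subseteq\mathcal N(G')$; decide covariance equivalence; and find a DAG equivalent to $G$ with the fewest possible hidden vertices.*

*Proof.* Each $\mathcal N(F)$ is the polynomial image of a semialgebraic set. Quantifier elimination [2] therefore computes a description of it by sign conditions. Do this for the finitely many $F$ with at most $K(n)$ vertices. Part 1 follows from Theorem 1.

There are finitely many possible profiles. Quantifier elimination also decides inclusion between any two of the corresponding unions, and compares each union with the model of each DAG on at most $H(n)$ vertices. All the required answers can thus be stored in a table that depends only on $n$.

It remains to find the profile. Fortune, Hopcroft and Wyllie [7] show that, for a fixed number of prescribed pairs of endpoints, the existence of internally disjoint connecting paths in a DAG can be decided in polynomial time. For each small $F$, apply their algorithm to each of the at most $|V|^{K(n)}$ placements of its vertices. □

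### 2.5 EXAMPLE

The following family shows that no polynomial can replace $H(n)$. Its models are cones of the kind studied by Drton and Yu [5].

**Proposition 3** *For $n\ge6$ there are at least $2^{\binom n{\lfloor n/2\rfloor}}$ distinct DAG models, none of which imposes an equality constraint. For one of them, every DAG with that model has at least $2^{n/2}/\sqrt{n+1}$ vertices.*

*Proof.* Let $\mathcal A$ be a family of subsets of $O$ of size $h=\lfloor n/2\rfloor$. Give each member of $\mathcal A$, and each pair of observed vertices, its own hidden common parent, and use no other edges. The model consists of the matrices

$$\mathbf D+\sum_A\mathbf a_A\mathbf a_A^T,$$

where $\mathbf D$ is nonnegative diagonal, $A$ ranges over $\mathcal A$ and the pairs, and $\mathbf a_A$ is supported on $A$. The pairs alone give all diagonally dominant covariance matrices, so the model has nonempty interior.

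Let $\mathbf 1_B$ be the indicator vector of a set $B$ of size $h\ge3$. In any such representation of $\mathbf 1_B\mathbf 1_B^T$, every summand is a multiple of that rank-one matrix. Hence the matrix belongs to the model exactly when $B\in\mathcal A$, and different families give different models.

There are at most $2^{N^2}$ DAGs with at most $N$ vertices. Representing all these models therefore requires $N^2\ge\binom nh\ge2^n/(n+1)$. □

These models are closed, since $\Sigma$ bounds the vectors $\mathbf a_A$. They are also stable under the addition of positive diagonal matrices. They therefore differ on nonsingular matrices as well.

### 2.6 DISCUSSION

Theorems 1 and 2 limit what Gaussian data can say about hidden structure. For $n$ measured variables, one finite list of polynomials expresses every equality and inequality needed to describe any DAG model. A search over all hidden structures may be restricted to a finite set without losing a model. In particular, the minimal models containing a given rational $\Sigma$ can be computed. Minimal models are the basis of the definition of inferred causation in [14].

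Suppose that all error variances are instead required to be positive. The resulting set is dense in $\mathcal N(G)$ and has the same closure. Closures of semialgebraic sets can be computed, so Theorems 1 and 2 hold for the closures of these models. We make no claim about their exact boundary points.

Our bounds are far too large to give a practical algorithm, and the gap between Theorem 1 and Proposition 3 remains open. The proof also depends on acyclicity.

## 3 RELATED RESULTS FOR CORRELATED ERRORS

We now allow bidirected edges. The covariance matrix $\Omega$ of the errors may be any positive semidefinite matrix with $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The directed part of the diagram remains acyclic. We consider two conditions:

(I) The bidirected edges form a chordal graph.

(II) The bidirected edges are arbitrary.

Condition (I) includes errors that are unrestricted within blocks and independent between blocks. It therefore covers all the diagrams in [19].

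**Theorem 4**

1. *Under (I) every model is a DAG model. Hence there are finitely many for each $n$.*
2. *Under (II) there are infinitely many models with $n=3$, even up to closure.*
3. *Let $d\ge1$ and $n=d+93$. There is an affine space $\mathcal L$ of symmetric $n\times n$ matrices with the following property. For every semialgebraic set $\mathcal S\subseteq[0,\infty)^d$ defined with rational coefficients, some path diagram $G$ with $n$ observed vertices satisfies*
$$\{(\Sigma_{11},\dots,\Sigma_{dd}):\Sigma\in\mathcal N(G)\cap\mathcal L\}=\mathcal S .$$

Thus correlation within blocks adds no models, while unrestricted patterns of correlation among hidden variables allow constraints of arbitrary complexity on a fixed set of measurements.

Drton and Yu [5] and Fox et al. [8] showed that a chordless bidirected cycle cannot in general be replaced by hidden common causes. Part 3 is a universality statement in the tradition of Mnëv [12]. Dörfler et al. [4] also encode polynomial systems in path diagrams, using a number of observed variables that grows with the system.

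### 3.1 PROOF OF PARTS 1 AND 2

A positive semidefinite matrix with a chordal pattern is a sum of positive semidefinite matrices supported on cliques (Agler et al. [1]). Under (I) we may therefore remove the bidirected edges and give each maximal clique $C$ a set of $|C|$ new hidden common parents. This proves Part 1.

For Part 2, let $\ell$ be an odd multiple of $3$. Take parentless hidden variables $\eta_1,\dots,\eta_\ell$ joined in a bidirected cycle. Let $\eta_i$ be a parent of $X_j$ when $i\equiv j\pmod 3$. Absorb the coefficients into the covariance matrix $\Omega$ of the $\eta_i$. Then, with indices modulo $\ell$,

$$\operatorname{tr}\Sigma\ge\operatorname{tr}\Omega,\qquad \Sigma_{12}+\Sigma_{13}+\Sigma_{23}=\sum_i\Omega_{i,i+1}.$$

Averaging $\Omega$ over the rotations of the cycle preserves both right-hand sides. It gives a circulant matrix with diagonal entries $\alpha$ and neighboring entries $\gamma$, whose eigenvalues are $\alpha+2\gamma\cos(2\pi j/\ell)$. For $\gamma\ge0$ they are nonnegative exactly when $2\gamma\cos(\pi/\ell)\le\alpha$. Hence

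$$\max_{0\ne\Sigma\in\mathcal N(G)}\frac{\Sigma_{12}+\Sigma_{13}+\Sigma_{23}}{\operatorname{tr}\Sigma}=\frac1{2\cos(\pi/\ell)},$$

the maximum being attained by a circulant $\Omega$ with zero observed errors. These values are distinct for distinct $\ell$. □

### 3.2 PROOF OF PART 3

*The equations.* We first express $\mathcal S$ as the projection onto $x_1,\dots,x_d$ of a system in nonnegative unknowns. The system consists of $x_0=1$ and equations

$$z=w+\frac{x^2}{x+y}. \tag{3}$$

Here $w$ or $y$ may be absent, in which case it is read as zero, and $0/0=0$.

The set $\mathcal S$ is a projection of the real zero set of an integer polynomial. To see this, replace $p>0$ by $pt^2=1$, use sums of squares for conjunctions, and use products for disjunctions. Write each auxiliary unknown as a difference of nonnegative ones, and move negative terms to the other side. It is then enough to express copying, addition and multiplication of nonnegative numbers.

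Omitting $y$ in (3) gives $z=w+x$, and omitting $w$ too gives $z=x$. For $x\ge1$, the equations $x_0=x^2/(x+y)$ and $q=x+y$ express $q=x^2$. Products follow from

$$(1+u+v)^2+1=(1+u)^2+(1+v)^2+2uv.$$

By using chains of copies, arrange that the unknowns within an equation are distinct and that each unknown occurs in at most three equations. Each equation then shares an unknown with at most eight others. Color the equations with nine colors so that equations of the same color share no unknown.

*The diagram.* There is a hidden variable $\eta_x$ for each unknown $x$, and there are four hidden variables $\sigma_e,\nu_e,\theta_e,\theta'_e$ for each equation $e$. None has a parent. The four variables of $e$ are joined by bidirected edges to:

- the $\eta$'s of the unknowns in $e$;
- the four variables of every other equation that shares an unknown with $e$;
- one another, except for the pairs $\{\sigma_e,\nu_e\}$ and $\{\theta_e,\theta'_e\}$.

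There are no other bidirected edges. In particular, the $\eta$'s are uncorrelated.

For $0\le i\le d$ the observed variable $Y_i$ has the single parent $\eta_{x_i}$, and we list $Y_1,\dots,Y_d$ first. The observed variable $R$ has all other $\eta$'s as parents, and $U$ has all the $\eta$'s. For each color $g$ there are ten more observed variables:

- $A_g,B_g,C_g,D_g$, whose parents are the $\eta$'s in the respective roles $x,y,w,z$ in equations of color $g$;
- $R_g$, whose parents are the remaining $\eta$'s;
- $S_g,P_g,N_g,T_g,T'_g$, whose parents are respectively the $\sigma_e,\sigma_e,\nu_e,\theta_e,\theta'_e$ of color $g$.

This makes $d+93$ observed variables. Define $\mathcal L$ by $\operatorname{Var}(Y_0)=1$ and by requiring the difference of the two sides of each of the following relations to have variance zero:

$$U=R+\sum_{i=0}^dY_i,\qquad U=A_g+B_g+C_g+D_g+R_g, \tag{4}$$

$$\begin{aligned}S_g&=A_g+B_g,& A_g&=P_g+N_g,\\ T_g&=P_g+C_g+D_g,\quad& T'_g&=P_g+C_g-D_g.\end{aligned} \tag{5}$$

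These conditions are affine in $\Sigma$ and do not depend on $\mathcal S$.

*From a covariance matrix to a solution.* Let $\Sigma\in\mathcal N(G)\cap\mathcal L$. Every observed variable occurs in one of the relations. Its own error is uncorrelated with all other errors and so must vanish.

Let $a_x$ be the term that $\eta_x$ contributes to $U$, and give the unknown $x$ the value $\operatorname{Var}(a_x)$. Since the $\eta$'s are uncorrelated, (4) shows that $\eta_x$ contributes this same term to each of its children.

The hidden variables belonging to different equations of one color, including their $\eta$'s, are uncorrelated. Hence (5) splits into separate relations for each equation $e$:

$$s=a_x+a_y,\qquad a_x=p+q,\qquad t=p+a_w+a_z,\qquad t'=p+a_w-a_z.$$

Here $s$ and $p$ are multiples of $\sigma_e$, and $q,t,t'$ are multiples of $\nu_e,\theta_e,\theta'_e$.

Since $q$ is uncorrelated with $\sigma_e$, the variable $p$ is the orthogonal projection of $a_x$ onto $s$. This is also true if $s=0$, for then $a_x=0$ and so $p=q=0$. Thus $\operatorname{Var}(p)=x^2/(x+y)$, and $p$ is uncorrelated with $a_w$. Finally,

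$$0=\operatorname{Cov}(t,t')=\frac{x^2}{x+y}+w-z.$$

All equations hold, and $\operatorname{Var}(Y_i)=x_i$.

*From a solution to a covariance matrix.* Take independent $\eta_x$ with variances $x$. For each equation put

$$\sigma_e=\eta_x+\eta_y,\qquad p=\frac{x}{x+y}\sigma_e,\qquad \nu_e=\eta_x-p,$$

$$\theta_e=p+\eta_w+\eta_z,\qquad \theta'_e=p+\eta_w-\eta_z.$$

These variables have all the required zero covariances. Give the edge $\sigma_e\to P_g$ the coefficient $x/(x+y)$, give every other edge the coefficient $1$, and set the observed errors to zero. Then (4) and (5) hold, and $\operatorname{Var}(Y_i)=x_i$. □

## 4 APPENDIX

An **addition of type** $(a,b)$, where $a\ne b$, is a matrix $\mathbf E_{ba}(s)=\mathbf I+s\,\mathbf e_b\mathbf e_a^T$. It adds a multiple of coordinate $a$ to coordinate $b$.

**Lemma 5** *Let $\beta$ be a set of ordered pairs of distinct elements of $\{1,\dots,r\}$, and let $\preceq$ be its reflexive and transitive closure. Suppose that $\mathbf A$ is $r\times r$ and that $\mathbf A_{ba}=0$ unless $a\preceq b$. Then $\mathbf A$ is a product of diagonal matrices and at most $8r^4$ additions with types in $\beta$. The matrix $\mathbf A$ may be singular.*

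*Proof.* First allow all types $(a,b)$ with $a\preceq b$. Partition the indices into classes of mutually related elements. We carry out the map $\mathbf x\mapsto\mathbf{Ax}$ in place, treating each class before the classes that precede it in $\preceq$. To treat a class, apply its diagonal block of $\mathbf A$. Then add the required multiples of the coordinates in preceding classes, which still hold their original values.

Any $p\times p$ matrix can be made diagonal by at most $2p^2$ row and column additions. At stage $i$, unless the remaining submatrix is zero, at most two additions produce a nonzero pivot and at most $2(p-i)$ clear its row and column. Each entry outside the diagonal blocks needs at most one addition. Thus $2r^2$ additions suffice in total.

For distinct $a,j,b$ we have

$$\mathbf E_{ba}(s)=\mathbf E_{bj}(s)\,\mathbf E_{ja}(1)\,\mathbf E_{bj}(-s)\,\mathbf E_{ja}(-1).$$

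Take a shortest $\beta$-chain from $a$ to $b$ and halve it repeatedly. The identity expresses $\mathbf E_{ba}(s)$ by at most $4^{\lceil\log_2r\rceil}\le4r^2$ additions with types in $\beta$. □

A **network** is a DAG whose vertices are arranged in layers, with every edge going from one layer to the next. The edges between two adjacent layers form a **step**. A step is **branching** if two of its edges share a vertex. A **section** consists of one or more consecutive steps together with their layers.

The **transfer matrix** of a network $D$ has entry $\tau(x,y)$ in row $y$ and column $x$, for $x$ in the first layer and $y$ in the last. Let $\mathcal T(D)$ be the set of transfer matrices as the coefficients vary. If $D$ is divided into consecutive sections, then $\mathcal T(D)$ is the set of products of their transfer matrices.

**Lemma 6** *Let $D$ be a network with at most $k\ge1$ vertices in each layer. If $D$ has at least $L(k)$ branching steps, then some edge can be deleted without changing $\mathcal T(D)$.*

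*Proof.* Put $c=16k^4+3$. We find a section whose transfer matrices can all be reproduced without one of its edges.

*Finding the section.* We use a subdivision argument familiar from semigroup theory (compare Simon [16]). Suppose that an integer-valued function of runs of consecutive items is monotone under inclusion and takes at most $h$ values. Then among $b^h$ items there is a run that splits into $b$ consecutive runs, each having the same value as the whole. To find it, split the items into $b$ equal runs. If one has a different value from the whole, pass to that run and repeat. The value can change at most $h-1$ times.

The **flow** of a section is the largest number of vertex-disjoint paths from its first layer to its last. It is monotone and lies in $\{0,\dots,k\}$. Divide $D$ into $L(k)=(c^{k^2})^{k+1}$ sections, each containing a branching step. The subdivision argument gives a section $D'$ of some flow $r$, divided into $c^{k^2}$ pieces, each of flow $r$ and each containing a branching step. Every run of these pieces also has flow $r$.

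Fix vertex-disjoint paths $Q_1,\dots,Q_r$ across $D'$. A **bridge of type** $(a,b)$, where $a\ne b$, is a directed path from a vertex of $Q_a$ to a vertex of $Q_b$ whose interior avoids all the $Q$'s. Let $\beta(J)$ be the set of types of the bridges contained in a section $J$ of $D'$.

The set $\beta(J)$ grows with $J$, and its size takes at most $k^2$ values. A second application of the subdivision argument gives a section $J$, divided into $J_1,\dots,J_c$, such that

$$\beta(J_1)=\dots=\beta(J_c)=\beta(J)=:\beta.$$

Each $J_i$ has flow $r$ and contains a branching step. From now on we work within $J$.

*Factoring its transfer matrix.* By Menger's theorem, some set $S$ of $r$ vertices meets every path across $J_1$. It has exactly one vertex $s_a$ on each $Q_a$. In the same way choose $S'=\{s'_1,\dots,s'_r\}$ in $J_c$.

Let $U$ be the set of vertices reachable from the first layer of $J$ by paths avoiding $S$. Let $U'$ be the set of vertices from which the last layer is reachable by paths avoiding $S'$. Then $U$ lies in $J_1$ before its last layer, and $U'$ lies in $J_c$ after its first layer.

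The portion of $Q_a$ from $s_a$ to $s'_a$ avoids $U$. Otherwise we could reach a vertex of $Q_a$ after $s_a$ while avoiding $S$, and then follow $Q_a$ to cross $J_1$ without meeting $S$. By symmetry this portion also avoids $U'$.

Split each path across $J$ at its first vertex in $S$ and its last vertex in $S'$. For every choice of coefficients, this factors the transfer matrix as

$$\mathbf T=\mathbf C\mathbf A\mathbf B,\qquad \mathbf A_{ba}=\tau(s_a,s'_b). \tag{6}$$

The matrix $\mathbf B$ depends only on edges with tail in $U$, and $\mathbf C$ depends only on edges with head in $U'$. A path passes from one $Q$ to a different one only by a bridge. Hence $\mathbf A$ satisfies the hypothesis of Lemma 5 for $\beta$.

*Choosing new coefficients.* Fix $\mathbf T\in\mathcal T(J)$ and coefficients that realize it. By Lemma 5, after inserting identity matrices, we can write

$$\mathbf A=\mathbf M_{c-1}\mathbf M_{c-2}\cdots\mathbf M_2 ,$$

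where $\mathbf M_i$ is diagonal for even $i$, and is the identity or an addition with type in $\beta$ for odd $i$. Assign new coefficients as follows.

- Keep the coefficients of all edges with tail in $U$ or head in $U'$.
- In $J_1$ and $J_c$, put $1$ on the edges of each $Q_a$ that lie between $s_a$ and $s'_a$.
- For even $i$, give the edges of $Q_a$ in $J_i$ coefficients with product $(\mathbf M_i)_{aa}$.
- For odd $i$ with $1<i<c$, put $1$ on the edges of the $Q$'s in $J_i$. If $\mathbf M_i=\mathbf E_{ba}(s)$, choose a bridge of type $(a,b)$ in $J_i$ and give it coefficients with product $s$. Such a bridge exists because $\beta(J_i)=\beta$.
- Set all other coefficients to zero.

The matrices $\mathbf B$ and $\mathbf C$ are unchanged. No edge with nonzero coefficient enters $U$ from outside, and none leaves $U'$. A path from $S$ to $S'$ with nonzero product therefore uses only the stated portions of the $Q$'s and the chosen bridges. The middle factor in (6) is thus $\mathbf M_{c-1}\cdots\mathbf M_2=\mathbf A$, and the transfer matrix is still $\mathbf T$. This includes the case $r=0$, where $\mathbf T=0$.

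For every $\mathbf T$, the construction gives coefficient zero to all edges of $J_2$ outside the $Q$'s. There is at least one such edge, because $J_2$ contains a branching step. Deleting it preserves $\mathcal T(J)$, and hence $\mathcal T(D)$. □

**Lemma 7** *Let $G$ be a DAG of width at most $k$, and let $Z$ be a nonempty vertex set containing $O$. There is a DAG $F$ embedded in $G$, containing $Z$ and having at most $3|Z|L(k+1)$ vertices, such that every matrix $(\tau(u,v))_{u,v\in Z}$ realized in $G$ is realized in $F$.*

*Proof.* Take an order $v_1,\dots,v_N$ in which every cut has at most $k$ edges. Delete the vertices before the first member of $Z$ and after the last.

Let $v_s$ and $v_t$ be consecutive members of $Z$ with $t>s+1$. We turn the vertices between them into a network by subdividing edges, which does not change the attainable total effects. Its layers are as follows.

- The first layer has one new vertex on each edge of the $s$th cut.
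- For $s<j<t$, a layer consists of $v_j$ and one new vertex on each edge that jumps over $v_j$.
- The last layer has one new vertex on each edge of the $(t-1)$st cut.

Each layer has at most $k+1$ vertices. A path between members of $Z$ can enter this network only at its first layer and leave only at its last. The total effects on $Z$ therefore depend on the coefficients of the network only through its transfer matrix. Different networks have no edge in common.

In each network, delete edges for as long as this preserves its set of transfer matrices. By Lemma 6, fewer than $L(k+1)$ branching steps remain.

Let the vertices of $F$ be the members of $Z$ and the vertices that now have at least two parents or at least two children. No subdivision vertex qualifies. Each layer contains at most one original vertex, so each branching step accounts for at most two vertices of $F$. Hence $F$ has at most $|Z|+2|Z|L(k+1)$ vertices.

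Put an edge $u\to v$ in $F$ whenever a remaining path leads from $u$ to $v$ with no interior vertex in $F$. Such paths have disjoint interiors, because all their interior vertices have just one parent and one child. Choosing one path for each edge embeds $F$ in $G$. Finally, give $u\to v$ the sum of the products of coefficients along all such paths from $u$ to $v$. This preserves the total effects on $Z$. □

## References

[1] J. Agler, J. W. Helton, S. McCullough and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra and its Applications*, 107:101–149, 1988.

[2] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2003.

[3] H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

[4] J. Dörfler, B. van der Zander, M. Bläser and M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

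[5] M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications*, 31:2665–2680, 2010.

[6] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

[7] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.

[8] C. J. Fox, A. Käufl and M. Drton. On the causal interpretation of acyclic mixed graphs under multivariate normality. *Linear Algebra and its Applications*, 473:93–113, 2015.

[9] D. Geiger and C. Meek. Quantifier elimination for statistical problems. In *Uncertainty in Artificial Intelligence*, 1999.

[10] K. Iwama, H. Nishimura, M. Paterson, R. Raymond and S. Yamashita. Polynomial-time construction of linear network coding. In *International Colloquium on Automata, Languages and Programming*, 2008.

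[11] M. Langberg, A. Sprintson and J. Bruck. The encoding complexity of network coding. *IEEE Transactions on Information Theory*, 52:2386–2397, 2006.

[12] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, 1988.

[13] I. Ng, X. Dong, H. Dai, B. Huang, P. Spirtes and K. Zhang. Score-based causal discovery of latent variable causal models. arXiv:2605.20396.

[14] J. Pearl and T. Verma. A theory of inferred causation. In *Principles of Knowledge Representation and Reasoning*, 1991.

[15] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

[16] I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.

[17] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38:1665–1685, 2010.

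[18] T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. In *Uncertainty in Artificial Intelligence*, 2024.

[19] J. A. Wegelin and T. S. Richardson. Cross-covariance modelling via DAGs with hidden variables. In *Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2316.
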